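# Dynamic Pricing with Endogenous and Binding Price Constraints: Minimax Regret for Demand Linear in Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nambiar, Simchi-Levi and Wang study feature-based pricing with admissible price ranges that may be correlated with demand noise. They state a regret bound of $O((m+1)\sqrt N/\lambda_{\min})$ for $N$ periods and $m$ i.i.d. features, assuming that the optimal price is always admissible. We allow arbitrary features and admissible sets that are endogenous, binding and disconnected. Demand is linear in price, with a fixed unknown slope in a known negative interval and an intercept whose conditional second moment has a known bound.

Suppose that the sets have width at least $w$ and gaps at most $\Delta$, and that $N,w,\Delta$ are known. Our algorithm has regret
$$O\big(\sqrt{N\Lambda}+\log K+\Delta\sqrt{N\log K}\big)$$
against any $K$ feasible pricing rules, where $\Lambda$ is an explicit function of $(N,w,\Delta)$ between $1$ and $1+\frac12\log N$. For $N\le K\le 2^N$ this order is optimal in the worst case, including its logarithmic factors. For intervals of width at least $N^{-1/4}$, the regret against the best projected linear rule is $O(\sqrt N+m\log N)$. For unrestricted intervals, $\sqrt{N\log N}$ is unavoidable. We also show that the original algorithm can have regret $\Omega(N^{3/4})$ under endogenous ranges.

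Keywords: revenue management; price constraints; endogeneity; misspecification; minimax regret.

## 1 Introduction

A pricing algorithm usually works within limits set by someone else. Managers impose floors, competitors impose ceilings, and convention rules out some prices in between. The people who set these limits often know things about demand that the algorithm does not. The limits are then endogenous, and they need not contain the price that maximizes revenue.

Nambiar, Simchi-Levi and Wang [NSW16] brought endogenous price ranges into dynamic pricing. Their Random Price Shock (RPS) algorithm perturbs a greedy price and uses the perturbation as an instrument. Its analysis rests on the fact that a perturbation of size $\delta$ costs order $\delta^2$. At the boundary of a binding or endogenous range, however, making room for the perturbation can cost order $\delta$.

This paper determines the optimal regret when that first-order cost is present. Section 1.1 reviews earlier work, and Section 1.2 summarizes the results.

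### 1.1 Literature Review

The closest work is [NSW16]. Its main theorem states a bound of $O((m+1)\sqrt N/\lambda_{\min}(M))$ against the best linear model, where $M$ is the second moment matrix of the features. The journal version [NSW19] also adapts RPS to price ladders and to features that are not i.i.d. [BSW22] studies the same demand model with a smooth feature effect and a fixed price interval. The $\Omega(\sqrt N)$ lower bound for linear demand without features is in [KZ14].

Several papers improve the dependence on dimension in correctly specified models with a fixed price interval. [WTL21] obtains $\tilde O(m\sqrt N)$ for adversarial features, and [ZJY24] obtains $\tilde O(\sqrt{mN})$ for i.i.d. features. [CDFW24] obtains $\tilde O(\sqrt N)$ when $N>m^4$, under regularity conditions on i.i.d. features. These papers let the slope depend on the features, which we do not. With no structure on the demand curve, competing with linear rules costs $\tilde\Theta(m^{1/3}N^{2/3})$ [XW22].

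Semiparametric bandits [KWS18] allow an arbitrary confounder that cancels when two actions are compared. Our confounder is multiplied by the price, so it does not cancel. [KWS18] also describes a general alternative, which combines EXP4 [ACFS02] with a linear reward estimator. That approach leads to bounds of order $\sqrt{N\log K}$, in which the horizon and the size of the class multiply.

We borrow several techniques.

- The weight update uses the second-order analysis of expert algorithms [CMS07, GSvE14].
- Rewarding a model for the gain it predicts, while penalizing it for poor fit, is the idea of [Zha22].
- The slope estimator is the shock regression of [NSW16] with the loss of [Hub64].
- Varying the confidence level to save a logarithm goes back to [AB09, LWZ19].
- The lower bound adapts the phases of geometrically growing scale with which [LWZ19] obtained a $\sqrt{\log N}$ factor for linear bandits.

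### 1.2 Overview of Contributions

Theorems 1 and 2 identify the minimax regret against $K$ pricing rules, for $N\le K\le2^N$, in the model of Section 2. The critical scale for both widths and gaps is $N^{-1/4}$. Some special cases are:

| Admissible sets | Order of the minimax regret |
|---|---|
| Intervals of width at least $N^{-1/4}$ | $\sqrt N+\log K$ |
| Arbitrary intervals | $\sqrt{N\log N}+\log K$ |
| Arbitrary compact sets | $\sqrt{N\log K}$ |

Theorem 3 applies the method to linear rules. When the optimal price is admissible and the range carries no information about the mean of the noise, the bound of [NSW16] improves to $O(\sqrt N+m\log N)$. This needs neither i.i.d. features nor an eigenvalue condition. The same order holds against projected linear rules for endogenous and binding intervals of width at least $N^{-1/4}$. Proposition 1 shows that the theorems of [NSW16] do not hold as stated for endogenous ranges.

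We ask for more than [NSW16] in two respects. The horizon is known, and the second moment bound is known and holds conditionally on what the seller observes.

**Notations.** We write $t_+=\max\{t,0\}$ and $\tilde x=(1,x^T)^T$. The point of a compact set $S$ nearest to $t$ is $\mathrm{Proj}(t,S)$, with ties broken downward. For a positive definite matrix $A$, we let $\|y\|_A^2=y^TAy$. Logarithms are natural unless a base is shown.

## 2 Model

Prices are scaled to lie in $[0,1]$. In period $i=1,\dots,N$, with $N\ge2$, the seller observes features $x_i\in[-1,1]^m$ and a nonempty compact admissible set $P_i\subseteq[0,1]$. Demand and revenue at price $p$ are
$$D_i(p)=bp+u_i,\qquad r_i(p)=pD_i(p).\tag{1}$$
The slope $b$ is unknown and lies in $B=[-\bar b,-\underline b]$, where $\underline b>0$. The intercept $u_i$ is not observed. In [NSW16], $u_i=f(x_i)+\epsilon_i$ for an unknown bounded function $f$.

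The joint law of $(x_i,P_i,u_i)$ may depend arbitrarily on the past. Let $\mathcal F_i$ be generated by all variables of earlier periods together with $(x_i,P_i)$, and write $\mathrm E_i=\mathrm E[\,\cdot\mid\mathcal F_i]$. Our only distributional assumption is
$$\mathrm E_i[u_i^2]\le U^2.\tag{2}$$

Let $\underline p_i=\min P_i$ and $\bar p_i=\max P_i$. The *width* of $P_i$ is $\bar p_i-\underline p_i$. Its *gaps* are the components of $[\underline p_i,\bar p_i]\setminus P_i$. An instance has *type* $(w,\Delta)\in[0,1]^2$ if all widths are at least $w$ and all gaps have length at most $\Delta$. Every instance has type $(0,1)$. Define
$$w_0=\mathrm{Proj}\big(w,[N^{-1/2},N^{-1/4}]\big),\qquad \Delta_0=\max\{\Delta,N^{-1/4}\},\qquad \Lambda=1+\log\frac{\Delta_0}{w_0}.\tag{3}$$

**Example: price corridors.** A manager inspects each product and approves a corridor of prices for it. Better products receive higher corridors, so $P_i$ is correlated with $u_i$. The manager can also misjudge a product, so the corridor may miss the optimal price. If prices must end in 99 cents, the corridor has gaps.

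### 2.1 Pricing Policies and Regret

The seller knows $N,\underline b,\bar b,U,w$ and $\Delta$. A policy chooses $p_i\in P_i$ from past observations, $(x_i,P_i)$ and fresh randomness. It then observes $d_i=D_i(p_i)$. In particular, $p_i$ and $u_i$ are independent given $\mathcal F_i$.

A *pricing rule* is a measurable map $\pi$ with $\pi(x,P)\in P$. The regret against a class $\Pi$ of rules is
$$\mathrm{Regret}(N,\Pi)=\sup_{\pi\in\Pi}\sum_{i=1}^N\mathrm E\big[r_i(\pi(x_i,P_i))-r_i(p_i)\big].\tag{4}$$
Unless stated otherwise, $C$ denotes a constant that depends only on $\underline b,\bar b,U$ and may change from line to line.

### 2.2 Consequences of Endogenous Ranges

The benchmark in [NSW16] is $p_i^*=-(a+c^Tx_i)/(2b)$, where $a+c^Tx$ is the least squares approximation of $f$. Theorem 1 there assumes that $f$ is affine and $p_i^*\in P_i$. Theorem 2 there allows any bounded $f$ and assumes that $\tilde p_i=-f(x_i)/(2b)$ lies in $P_i$. For affine $f$,
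$$r_i(p_i^*)-r_i(p_i)=|b|(p_i-p_i^*)^2+\epsilon_i(p_i^*-p_i).\tag{5}$$
Equation (9) of [NSW16] omits the last term. This is harmless if $\mathrm E_i[\epsilon_i]=0$, but not if the range predicts the noise.

**Proposition 1.** *Define regret as $\sum_i\mathrm E[r_i(p_i^*)-r_i(p_i)]$, as in [NSW16].*

*(a) There is an instance satisfying the hypotheses of their Theorem 1 on which RPS has regret $\Omega(N^{3/4})$.*

*(b) For every $N$ and every policy, there is an instance satisfying the hypotheses of their Theorem 2, with parameter bounds independent of $N$, on which the regret is at least $N/12$.*

Part (a) calls for a different algorithm. Part (b) shows that the benchmark must also change, which is why the rules in (4) respect the constraints.

## 3 Adaptive Price Shock Algorithm

The Adaptive Price Shock (APS) algorithm combines $L\ge2$ *advisers*. Write $\theta=1/|b|$. Adviser $k$ has a fixed guess $\theta_k\in[1/\bar b,1/\underline b]$ of $\theta$. In period $i$ it recommends a price $q_{i,k}\in P_i$ that is determined by the seller's observations so far.

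Let $g_i$ be the weighted mean of the recommendations. APS charges a random price with mean $g_i$ and variance $v_i$. It never moves $g_i$ to make room for a shock. Since $\theta u_i=\theta d_i+p_i$, any $\mathcal F_i$-measurable price $g_i+z$ satisfies
$$\theta\,\mathrm E_i[r_i(g_i+z)-r_i(p_i)]=\mathrm E_i[z(\theta d_i+p_i-2g_i)]-z^2+v_i.\tag{6}$$
Each adviser is scored by the part of (6) that depends on $z$, with its own guess in place of $\theta$. It is also penalized when that guess is far from the current estimate.

The algorithm uses the constants
$$\bar d=U+\bar b,\quad G=3+\frac{\bar d}{\underline b},\quad \gamma=\sqrt{\frac\Lambda N},\quad I^\circ=Nw_0^2,\quad \eta=\min\Big\{\frac1{8G^2},\sqrt{\frac{\log L}{N\Delta^2}}\Big\}.$$
If $\Delta=0$, then $\eta=1/(8G^2)$. Let $\psi(t)=\mathrm{Proj}(t,[-2\bar d,2\bar d])$, and let $\Psi(t)=\int_0^t\psi$ be the associated Huber loss.

**Algorithm 1** Adaptive Price Shock (APS) algorithm.

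Initialize $W_{1,k}=1$ for all $k$, $I_1=1$, and any $\hat b_1\in B$.

If $\bar p_i-\underline p_i<w_0$, period $i$ is *inactive*. Charge $\underline p_i$, set $\xi_i=v_i=0$, and leave the weights, $I_i$ and $\hat b_i$ unchanged. Otherwise the period is *active*, and the algorithm takes the following steps.

1. Set $g_i=\sum_kW_{i,k}q_{i,k}/\sum_kW_{i,k}$ and $z_{i,k}=q_{i,k}-g_i$.
2. If $I_i<\sqrt N$, set $(p_i^-,p_i^+)=(\underline p_i,\bar p_i)$. Otherwise set
$$p_i^-=\max\{p\in P_i:p\le g_i\},\qquad p_i^+=\min\{p\in P_i:p\ge g_i\}.$$
3. Draw $p_i\in\{p_i^-,p_i^+\}$ with mean $g_i$ and observe $d_i$. Set $\xi_i=p_i-g_i$ and $v_i=(g_i-p_i^-)(p_i^+-g_i)$.
4. Set $\hat\theta_i=1/|\hat b_i|$ and
$$\delta_i=(I^\circ)^{1/4}I_i^{-3/4}\,\mathbf 1\{I_i<I^\circ\},\qquad \lambda_i=v_i/\gamma+\bar d^{\,2}\,\mathbf 1\{I_i\ge\sqrt N\}.$$
5. For each adviser $k$, set
$$X_{i,k}=z_{i,k}(\theta_kd_i+p_i-2g_i)-(1-G^2\eta)z_{i,k}^2,\qquad e_{i,k}=(|\theta_k-\hat\theta_i|-\delta_i)_+,$$
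$$W_{i+1,k}=W_{i,k}\exp\big(\min\{\eta X_{i,k},1\}-4\eta\lambda_ie_{i,k}^2\big).$$
6. Set $I_{i+1}=I_i+v_i$. Let $\hat b_{i+1}$ be the smallest minimizer of $\sum_{j\le i}\Psi(d_j-b'\xi_j)$ over $b'\in B$.

When $g_i$ is near an endpoint, the shock has little variance and reveals little about the slope. But $g_i$ can be near an endpoint only if most of the weight is on advisers who nearly agree. In that case a wrong slope has little effect on their scores.

### 3.1 Theoretical Analysis for a Finite Class of Rules

Let $\Theta$ be a list of between $2$ and $C\sqrt N$ points of $[1/\bar b,1/\underline b]$ that approximates every point of this interval within $N^{-1/2}$. Given a finite class $\Pi$, use one adviser for each pair in $\Pi\times\Theta$.

**Theorem 1.** *Let $\Pi$ be any class of $K$ pricing rules. On every instance of type $(w,\Delta)$ satisfying (1) and (2), APS has*
$$\mathrm{Regret}(N,\Pi)\le C\big(\sqrt{N\Lambda}+\log K+\Delta\sqrt{N\log K}\big).$$

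The proof groups periods by the size of the accumulated shock variance $I_i$. Each doubling of $I_i$ costs the correct adviser an expected penalty of $O(1/\gamma)$. The tolerance $\delta_i$ makes these costs summable below $I^\circ$, and only $O(\Lambda)$ doublings occur above $I^\circ$. The choice of $\gamma$ balances this penalty against a loss of $O(\gamma)$ per period. All proofs are in Appendix A.

**A matching lower bound.** None of the three terms can be reduced.

**Theorem 2.** *Let $\underline b=1/2$, $\bar b=2$, $U=2$ and $N\ge4096$. There is an absolute constant $c_0>0$ for which the following hold.*

*(a) For all $w,\Delta\in[0,1]$ and $N\le K\le2^N$, there is a class $\Pi$ of at most $K$ rules such that every policy has*
$$\mathrm{Regret}(N,\Pi)\ge c_0\big(\sqrt{N\Lambda}+\log K+\Delta\sqrt{N\log K}\big)$$
*on some instance of type $(w,\Delta)$ with $m=1$.*

*(b) Against the rules $\mathrm{Proj}(p,P)$, $p\in[0,1]$, every policy has regret at least $c_0\sqrt{N\log N}$ on some instance without features whose admissible sets are intervals. In this instance $u_i=a+\epsilon_i$ with $\mathrm E[\epsilon_i]=0$, and the pairs $(\epsilon_i,P_i)$ are independent across periods.*

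By part (b), the logarithm already arises in the correctly specified model of [NSW16], once the ranges may bind and the benchmark is the best projected rule.

## 4 Application: Linear Pricing Rules

### 4.1 Model and Objectives

Let every $P_i$ be an interval. Fix a known $R\ge1$, and let $\Pi_{\rm lin}$ consist of the rules $\mathrm{Proj}(\phi^T\tilde x,P)$ with $\|\phi\|_1\le R$. Let $p_i^*=\phi^{*T}\tilde x_i$ for an arbitrary fixed $\phi^*$ with $\|\phi^*\|_1\le R$. The benchmark of [NSW16] has this form if $R\ge(|a|+\|c\|_1)/(2\underline b)$.

### 4.2 Theoretical Analysis for Linear Rules

**Theorem 3.** *Assume (1) and (2), and let every $P_i$ be an interval. With suitable advisers, APS has the following guarantees, where $C$ may also depend on $R$.*

*(a) If all widths are at least $w$, then*
$$\mathrm{Regret}(N,\Pi_{\rm lin})\le C\big(\sqrt{N\Lambda}+m\log N\big),$$
*where $\Lambda$ is evaluated at $\Delta=0$. In particular, $\Lambda=1$ if $w\ge N^{-1/4}$.*

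*(b) If in addition $p_i^*\in P_i$ for all $i$, the same bound on $\sum_i\mathrm E[r_i(p_i^*)-r_i(p_i)]$ is achieved with a number of arithmetic operations polynomial in $N$ and $m$.*

*(c) Suppose instead that $-\mathrm E_i[u_i]/(2b)\in P_i$ for all $i$. No condition on the widths is needed, and $p_i^*$ need not be admissible. With polynomially many operations, APS run with $w_0=N^{-1/4}$ achieves*
$$\sum_{i=1}^N\mathrm E[r_i(p_i^*)-r_i(p_i)]\le C\big(\sqrt N+m\log N\big).$$

Part (a) uses a number of advisers exponential in $m$. Parts (b) and (c) use one online regression algorithm for each guess of the slope.

**Comparison with the upper bound in [NSW16].** Since $\lambda_{\min}(M)\le1$, the bound stated there is at least of order $(m+1)\sqrt N$. Part (c) covers their Theorems 1 and 2 when (2) holds and $\mathrm E_i[\epsilon_i]=0$. It removes both $m$ and $\lambda_{\min}(M)$ from the $\sqrt N$ term.

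Part (b) covers their Theorem 1 under (2) with endogenous ranges, where RPS fails. It gives $O(\sqrt N+m\log N)$ for widths of at least $N^{-1/4}$, and $O(\sqrt{N\log N}+m\log N)$ for arbitrary widths. Part (a) drops the assumption that any optimal price is admissible.

## 5 Conclusion

For demand that is linear in price with a fixed slope, we have determined the worst-case cost of endogenous and binding price constraints. With intervals, the cost of learning the slope and the cost of choosing a rule add. The first cost is of order $\sqrt N$ for widths down to $N^{-1/4}$, and it rises to $\sqrt{N\log N}$ below that scale.

Two questions remain open. We do not know whether Theorem 3(a) can be achieved in polynomial time. We also do not know whether the logarithm for narrow ranges in Theorem 3(b) is necessary when the features are i.i.d. and $f$ is affine, since Theorem 2(b) uses ranges that bind.

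## A Appendix: Proofs for Theoretical Analysis

We use throughout that $\mathrm E_i[d_i^2]\le\bar d^{\,2}$ and that
$$|r_i(q)-r_i(p)|\le(|u_i|+2\bar b)\,|q-p|\qquad\text{for }p,q\in[0,1].\tag{7}$$

### A.1 Proof of Proposition 1

*(a)* Take $f\equiv1$ and $b=-1$, so that $p_i^*=1/2$. Let the $\epsilon_i$ be independent and uniform on $\{\pm1/4\}$. Let $P_i=[1/4,1/2]$ if $\epsilon_i>0$, and $P_i=[1/2,3/4]$ otherwise. By (5), the loss in period $i$ is at least $|p_i-1/2|/4$.

For $i\ge4096$, RPS projects its greedy price to distance at least $i^{-1/4}$ from both endpoints, and then adds a shock of mean zero. Hence $\mathrm E|p_i-1/2|\ge i^{-1/4}$. Summing over $i$ gives $\Omega(N^{3/4})$.

*(b)* Let the $x_i$ be independent and uniform on $[-1,1]$. Split this interval into $36N$ equal cells, and let $s(x)$ be an independent uniform sign on each cell. Take $b=-1$, $f=1+s/2$, and independent $\epsilon_i$ uniform on $\{\pm1\}$.

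If $\epsilon_i=s(x_i)$, let $P_i=[1/4,3/4]$. Otherwise, let $P_i=[3/4,1]$ when $s(x_i)=1$, and $P_i=[0,1/4]$ when $s(x_i)=-1$. The price $\tilde p_i=1/2+s(x_i)/4$ is always admissible.

Writing $p_i=1/2+z$, we have
$$r_i(p_i)-r_i(1/2)=z\big(s(x_i)/2+\epsilon_i\big)-z^2.$$
If $\epsilon_i=-s(x_i)$, this is at most $-3/16$. If $\epsilon_i=s(x_i)$ and the cell of $x_i$ is new, then $s(x_i)$ is independent of the seller's observations, so the conditional mean is at most $0$. The cell has appeared before with probability at most $1/36$, and the difference never exceeds $3/8$. Its expectation is therefore at most $-3/32+1/96=-1/12$.

For each $s$, the benchmark $p_i^*$ maximizes expected revenue among affine functions of $x_i$. It thus earns at least as much as the constant price $1/2$. Hence some realization of $s$ gives regret at least $N/12$. □

### A.2 Proof of Theorem 1

We first prove a statement about arbitrary advisers. It does not require a lower bound on the widths.

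**Proposition 2.** *Assume (1) and (2), and let all gaps have length at most $\Delta$. Run APS with any $w_0\in[N^{-1/2},N^{-1/4}]$ and the corresponding $\Lambda$. Every adviser $k$ with $|\theta_k-\theta|\le N^{-1/2}$ satisfies*
$$\mathrm E\sum_{i\ \mathrm{active}}\big[r_i(q_{i,k})-r_i(p_i)\big]\le C\big(\sqrt{N\Lambda}+\log L+\Delta\sqrt{N\log L}\big).$$

*Proof.* All sums run over active periods, and the event that period $i$ is active belongs to $\mathcal F_i$. Let $\Phi_i=\sum_kW_{i,k}$. Write $\langle\cdot\rangle$ for the average over advisers with weights $W_{i,k}/\Phi_i$, and omit indices inside such averages. Then $\langle z\rangle=0$. Put $V_i=\langle z^2\rangle$.

Minkowski's inequality gives $\mathrm E_i[X_{i,k}^2]\le G^2z_{i,k}^2$. For all real $t$, we also have
$$\exp(\min\{t,1\})\le1+t+t^2,\qquad \min\{t,1\}\ge t-t^2.\tag{8}$$

*Step 1: growth of the total weight.* Let $\alpha_k=\mathrm E_i[X_{i,k}]+\eta G^2z_{i,k}^2$. Then $1+\eta\alpha_k\ge1-\eta G\ge1/2$. The penalty is $\mathcal F_i$-measurable, and $1-\exp(-t)\ge\frac12\min\{t,1\}$ for $t\ge0$. By (8),
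$$\mathrm E_i\frac{W_{i+1,k}}{W_{i,k}}\le(1+\eta\alpha_k)\exp(-4\eta\lambda_ie_{i,k}^2)\le1+\eta\alpha_k-\eta\min\Big\{\lambda_ie_{i,k}^2,\frac1{4\eta}\Big\}.$$
Since $\langle z\rangle=0$,
$$\langle\alpha\rangle=\mathrm E_i[d_i]\,\langle z(\theta_k-\hat\theta_i)\rangle-(1-2G^2\eta)V_i\le\bar d\,\delta_i\langle|z|\rangle+\bar d\,\langle|z|e\rangle-(1-2G^2\eta)V_i.$$

Suppose that $\lambda_i>0$. For each adviser,
$$\bar d\,|z|e-\min\{\lambda_ie^2,1/(4\eta)\}\le\bar d^{\,2}z^2/(4\lambda_i).$$
If the minimum is its first argument, this is the AM–GM inequality. Otherwise the left side is nonpositive, because $\bar d|z|e\le\bar d/\underline b\le1/(4\eta)$. Using $\log t\le t-1$, we obtain
$$\frac1\eta\mathrm E_i\log\frac{\Phi_{i+1}}{\Phi_i}+v_i\le\Gamma_i:=\bar d\,\delta_i\langle|z|\rangle+\frac{\bar d^{\,2}V_i}{4\lambda_i}-(1-2G^2\eta)V_i+v_i.\tag{9}$$
If $\lambda_i=0$, then $I_i<\sqrt N$ and $g_i$ is an endpoint of $[\underline p_i,\bar p_i]$. All $z_{i,k}$ then vanish, and (9) holds with $\Gamma_i=0$.

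*Step 2: bounding $\Gamma_i$.* If $I_i<\sqrt N$, Lemma 4(a) gives $V_i\le v_i$ and $\langle|z|\rangle\le2v_i/w_0$. Hence
$$\Gamma_i\le2\bar d\,\delta_iv_i/w_0+\bar d^{\,2}\gamma/4+v_i.$$

If $I_i\ge\sqrt N$, then $\delta_i=0$ because $I^\circ\le\sqrt N$. Lemma 4(b) gives $v_i\le V_i$ and $v_i\le\Delta^2/4$. There are two cases.

- If $V_i\ge2v_i$, use $\lambda_i\ge\bar d^{\,2}$ and $2G^2\eta\le1/4$. This gives $\Gamma_i\le V_i/4-3V_i/4+V_i/2=0$.
- If $V_i<2v_i$, use $\lambda_i\ge v_i/\gamma$. This gives $\Gamma_i\le\bar d^{\,2}\gamma/2+2G^2\eta V_i\le\bar d^{\,2}\gamma/2+G^2\eta\Delta^2$.

Since $I_1=1$ and $v_i\le1/4$, the sum of $v_i$ over periods with $I_i<\sqrt N$ is at most $\sqrt N$. For $j\ge0$, let *block* $j$ consist of the periods with $2^j\le I_i<2^{j+1}$. The sum of $v_i$ over block $j$ is at most $2^{j+1}$. Therefore
$$\sum_i\delta_iv_i\le(I^\circ)^{1/4}\sum_{j:\,2^j<I^\circ}2^{1+j/4}\le C\sqrt{I^\circ}=Cw_0\sqrt N.$$
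Since $N\gamma=\sqrt{N\Lambda}$, these estimates give, on every sample path,
$$\sum_i\Gamma_i\le C\sqrt{N\Lambda}+G^2\eta\Delta^2N.\tag{10}$$

*Step 3: the penalty paid by adviser $k$.* Let $a_i=(|\hat\theta_i-\theta|-\delta_i)_+$. Then $e_{i,k}^2\le2a_i^2+2/N$, and $\sum_i\lambda_i/N\le1/(4\gamma)+\bar d^{\,2}\le C\sqrt N$.

Let $Z_j=\max\{|\hat\theta_i-\theta|:I_i\ge2^j\}$, with $Z_j=0$ if there is no such period. Lemma 5 gives $\mathrm E[Z_j^4]\le C4^{-j}$, and hence $\mathrm E[Z_j^2]\le C2^{-j}$. The expected contribution of any block $j$ to $\sum_iv_ia_i^2$ is thus at most $2^{j+1}\mathrm E[Z_j^2]\le C$.

Blocks with $2^{j+1}\le I^\circ$ contribute less. In such a block, $\delta_i^2\ge(I^\circ)^{1/2}2^{-3(j+1)/2}$ and $a_i^2\le Z_j^4/\delta_i^2$. The expected contribution is therefore at most $C\sqrt{2^j/I^\circ}$. These bounds sum to at most $C$.

We always have $I_i\le\sqrt N+1/4+N\Delta^2/4\le2N\Delta_0^2$. Every other nonempty block thus has $I^\circ/2<2^j\le2N\Delta_0^2$. There are at most $3+2\log_2(\Delta_0/w_0)\le3\Lambda$ such indices. It follows that $\mathrm E\sum_iv_ia_i^2\le C\Lambda$.

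Finally, taking $j=\lfloor\log_2\sqrt N\rfloor$ gives $\mathrm E\sum_{i:I_i\ge\sqrt N}a_i^2\le N\,\mathrm E[Z_j^2]\le C\sqrt N$. Altogether,
$$\mathrm E\sum_i\lambda_ie_{i,k}^2\le C\big(\Lambda/\gamma+\sqrt N\big)\le C\sqrt{N\Lambda}.\tag{11}$$

*Step 4: from weights to revenue.* By (8),
$$\frac1\eta\mathrm E_i\min\{\eta X_{i,k},1\}\ge\mathrm E_i[z_{i,k}(\theta_kd_i+p_i-2g_i)]-z_{i,k}^2.$$
Comparing this with (6) gives
$$\theta\,\mathrm E_i[r_i(q_{i,k})-r_i(p_i)]\le\frac1\eta\mathrm E_i\log\frac{W_{i+1,k}}{W_{i,k}}+4\lambda_ie_{i,k}^2+v_i+\frac{\bar d}{\sqrt N}.$$
Sum over $i$, and use $W_{N+1,k}\le\Phi_{N+1}$ and $\Phi_1=L$. By (9), (10) and (11),
$$\theta\,\mathrm E\sum_i[r_i(q_{i,k})-r_i(p_i)]\le\frac{\log L}\eta+G^2\eta\Delta^2N+C\sqrt{N\Lambda}.$$
The choice of $\eta$ proves the proposition. □

*Proof of Theorem 1.* Given $\pi\in\Pi$, apply Proposition 2 to the adviser that pairs $\pi$ with the point of $\Theta$ nearest to $\theta$. If $w\ge N^{-1/2}$, all periods are active. Otherwise $w_0=N^{-1/2}$, and by (7) the inactive periods cost at most $(U+2\bar b)\sqrt N$ in total.

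We have $\log L\le\log K+C\log N$, so it remains to check that $\Delta^2\log N\le8\Lambda$. If $\Delta\ge N^{-1/8}$, then $\Lambda\ge\frac18\log N$. Otherwise $\Delta^2\log N\le N^{-1/4}\log N\le2$. □

### A.3 Proof of Theorem 2

*Step 1: a common construction.* Split the horizon into $J$ phases of $n=\lfloor N/J\rfloor$ periods. Any remaining periods repeat the data distribution of the last phase. Choose $\tau_1\le1/16$, and set
$$\tau_k=4^{1-k}\tau_1,\qquad h_k=\frac1{32\,\tau_k\sqrt n}.$$
For $\omega\in\{\pm1\}^J$, define
$$\beta_k=1-\sum_{j<k}\omega_j\tau_j,\qquad \mu_k=\frac12+\sum_{j<k}\omega_j\tau_j,\qquad \beta=\beta_{J+1},\qquad s_k=\sum_{j\ge k}\omega_j\tau_j.$$
Then $\beta_k\in[\frac{11}{12},\frac{13}{12}]$ and $\mu_k\in[\frac5{12},\frac7{12}]$. For $k\le J$, we have $\omega_ks_k\in[\frac23\tau_k,\frac43\tau_k]$.

The features are constant. In phase $k$, let
$$D_i(p)=\beta_k\mu_k-\beta(p-\mu_k)+\nu_i,$$
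where the $\nu_i$ are independent standard normal variables. The slope is $b=-\beta$, and (2) holds with $U=2$.

Write $p=\mu_k+z$. Up to a constant, expected revenue is $-\beta(z-z_k^\circ)^2$, where $z_k^\circ=\mu_ks_k/(2\beta)$. The bounds above give $\omega_kz_k^\circ\in[\tau_k/8,\tau_k/2]$.

We use three families of admissible sets. Step 3 chooses parameters that meet the stated requirements.

- *Free:* $J=1$ and $P_i=[0,1]$. We require $h_1=\tau_1/8$.
- *Narrow:* $P_i=[\mu_k-h_k,\mu_k+h_k]$. We require $w/2\le h_k\le\tau_k/8$.
- *Gapped:* $P_i=[0,1]\setminus(\mu_k-h_k,\mu_k+h_k)$. We require $2\tau_k\le h_k\le\Delta/4$.

Each family has type $(w,\Delta)$. In the free family the optimal price is constant. In the other two, the best admissible price in phase $k$ is $\mu_k+\omega_kh_k$. This equals $\mathrm{Proj}(\mu_{J+1},P_i)$, because $\mu_{J+1}=\mu_k+s_k$. In each family, a class of $2^J$ projected constant prices therefore contains, for every $\omega$, a rule that is optimal in all periods.

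Let $\ell(z)\ge0$ be the expected loss of the price $\mu_k+z$ relative to the best admissible price. If $\omega_kz\le0$, then $\ell(z)$ is at least $\beta(z_k^\circ)^2$, $\beta h_k|z_k^\circ|$ and $4\beta h_k|z_k^\circ|$ in the three families, respectively. In every case,
$$\omega_kz\le0\quad\Longrightarrow\quad\ell(z)\ge\frac{h_k\tau_k}9=\frac1{288\sqrt n}.\tag{12}$$

Let $\chi=0$ for the narrow family and $\chi=1$ for the others. Every admissible price satisfies
$$z^2\le32h_k^2+3\chi\,\ell(z).\tag{13}$$
This is immediate for the narrow family. For the others, start from $z^2\le2(z-z_k^\circ)^2+2(z_k^\circ)^2$. The right side is at most $3\ell+\tau_1^2/2$ in the free family, and at most $3\ell+2h_k^2$ in the gapped family.

*Step 2: each sign is hard to learn.* Fix a policy, and let $\mathcal R$ be its largest regret over $\omega$. Let $\omega'$ differ from $\omega$ only in coordinate $k$. Through phase $k$, the two instances have the same admissible sets and the same values of $\beta_j$ and $\mu_j$. Their mean demands differ by $2\tau_k|z|$.

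By the chain rule and (13), the Kullback–Leibler divergence between the laws of the first $kn$ periods is at most
$$2\tau_k^2\Big(32n\sum_{j\le k}h_j^2+3\chi\mathcal R\Big)\le\frac1{15}+6\chi\tau_1^2\mathcal R.$$

Suppose that $\chi\tau_1^2\mathcal R\le1/24$. By Pinsker's inequality, the total variation distance is then at most $1/2$. In each period of phase $k$, the probabilities of the wrong-side event in (12) under the two instances thus sum to at least $1/2$. Averaging over $\omega$ gives $\mathcal R\ge J\sqrt n/1152$. We conclude that
$$\mathcal R\ge\min\Big\{\frac{J\sqrt n}{1152},\ \frac1{24\chi\tau_1^2}\Big\},\tag{14}$$
where the second term is infinite if $\chi=0$.

*Step 3: choice of parameters.* We use $n\ge N/(2J)$ throughout. In the free family, take $\tau_1=N^{-1/4}/2$. Then (14) is $\Omega(\sqrt N)$.

In the other two families, take $J=\lfloor\frac14\log\rho\rfloor$ for the value $\rho\le N^{1/4}$ given below. Then $4^J\le\sqrt\rho$ and $2^J\le N$. We use each family only when its $\rho$ exceeds a sufficiently large absolute constant.

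For the narrow family, let $\rho=N^{-1/4}/w_0$ and $\tau_J=n^{-1/4}/2$. Then $h_k\le h_J=\tau_J/8\le\tau_k/8$. For large $\rho$ we have $w\le w_0$, and
$$\tau_1\le\frac{(2J)^{1/4}}{\sqrt\rho}\le\frac1{16},\qquad 2h_1=\frac{4^{-J}n^{-1/4}}2\ge\frac{\sqrt\rho\,w_0}2\ge w.$$

For the gapped family, let $\rho=\Delta_0N^{1/4}$ and $\tau_1=(NJ)^{-1/4}/8$. For large $\rho$ we have $\Delta=\Delta_0$, and
$$\frac{h_k}{\tau_k}\ge\frac{h_1}{\tau_1}\ge2J\ge2,\qquad h_J\le\frac{J^{3/4}\Delta}{\sqrt\rho}\le\frac\Delta4.$$

In both families, (14) is $\Omega(\sqrt{N\log\rho})$. The two values of $\log\rho$ sum to $\Lambda-1$. One of the three families therefore gives regret $\Omega(\sqrt{N\Lambda})$.

*Step 4: the terms involving $K$.* Now take $J=\lfloor\log_2K\rfloor$ phases, with $n=\lfloor N/J\rfloor$ and $\tau=1/(8\sqrt n)$. Let $b=-1$ and $P_i=[0,1]\setminus(\frac{1-\Delta}2,\frac{1+\Delta}2)$. In phase $k$, let $x_i=k/J$ and $u_i=1+2\omega_k\tau+\nu_i$.

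The best admissible price is $\frac12+\omega_k\max\{\tau,\Delta/2\}$. As $\omega$ varies, this defines at most $K$ rules. A price with $\omega_k(p-\frac12)\le0$ loses at least
$$(\tau+\Delta/2)^2-(\Delta/2-\tau)_+^2\ge\tau^2+\Delta\tau.$$

Flipping $\omega_k$ gives divergence $8n\tau^2=1/8$ over the first $kn$ periods. As in Step 2, the average regret is at least
$$\tfrac14Jn(\tau^2+\Delta\tau)=\Omega\big(\log K+\Delta\sqrt{N\log K}\big).$$
Taking whichever of Steps 3 and 4 gives the larger bound proves (a).

*Step 5: noise with mean zero.* For bounded $N$, the free family proves (b). For large $N$, take the narrow family with $w=0$, so that $J$ is of order $\log N$. Put $\mu_k'=11/8-\mu_k$. Independently in each period, with probability $1/2$, replace the data by
$$P_i=[\mu_k'-h_k,\mu_k'+h_k],\qquad D_i(p)=1-\beta_k\mu_k-\beta(p-\mu_k')+\nu_i.$$

The two possible mean intercepts sum to $1+11\beta/8$ in every phase. Hence $u_i=a+\epsilon_i$ with $a=1/2+11\beta/16$ and $\mathrm E[\epsilon_i]=0$. Since $0<1-\beta_k\mu_k<0.55$ and $\mu_k'\in[\frac{19}{24},\frac{23}{24}]$, the new interval lies in $[0,1]$ and (2) still holds with $U=2$.

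In a replaced period, the unconstrained optimal price is at most $\mu_k'/2+0.3<\mu_k'-h_k$. The lower endpoint is therefore optimal, and it equals $\mathrm{Proj}(\mu_{J+1},P_i)$. The benchmark thus remains optimal in every period. The divergence bound of Step 2 is unchanged, and (12) now applies with probability $1/2$ in each period. The regret is at least $J\sqrt n/2304=\Omega(\sqrt{N\log N})$. □

### A.4 Proof of Theorem 3

*(a)* The ball $\{\|\phi\|_1\le R\}$ has an $N^{-1/2}$-net in the $\ell_1$ norm with at most $(1+2R\sqrt N)^{m+1}$ points. Projection onto an interval is 1-Lipschitz. By (7), restricting to the net loses at most $C\sqrt N$. Apply Theorem 1 with $\Delta=0$.

*(b) and (c)* Let $T_i=P_i$ in case (b), and $T_i=[-R,R]$ in case (c). In both cases $p_i^*\in T_i$.

For each $\theta_k\in\Theta$, the adviser runs the online Newton step [HAK07] with the projection used in [LACL16]. We index only the active periods and suppress $k$. Start from $\phi_1=0$ and the identity matrix $A_0$. Set
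$$\phi_i'=\arg\min\{\|\phi-\phi_i\|_{A_{i-1}}:\phi^T\tilde x_i\in T_i\},\qquad t_i=\phi_i'^{\,T}\tilde x_i,\qquad q_i=\mathrm{Proj}(t_i,P_i).$$
After demand is observed, set
$$y_i=\tfrac12(\theta_kd_i+p_i),\qquad A_i=A_{i-1}+\tilde x_i\tilde x_i^T,\qquad \phi_{i+1}=\phi_i'-(t_i-y_i)A_i^{-1}\tilde x_i.$$
These steps take polynomially many operations, as does the one-dimensional piecewise quadratic minimization in APS.

Expanding $\|\phi_{i+1}-\phi^*\|_{A_i}^2$ gives
$$(t_i-y_i)^2-(p_i^*-y_i)^2=\|\phi_i'-\phi^*\|_{A_{i-1}}^2-\|\phi_{i+1}-\phi^*\|_{A_i}^2+(t_i-y_i)^2\,\tilde x_i^TA_i^{-1}\tilde x_i.$$
The projection does not increase the $A_{i-1}$-distance to $\phi^*$. The first two terms on the right therefore sum to at most $R^2$.

The factor $\tilde x_i^TA_i^{-1}\tilde x_i$ is $\mathcal F_i$-measurable and at most $\log(\det A_i/\det A_{i-1})$. Its sum is thus at most $(m+1)\log(1+N)$. Also, $\mathrm E_i[(t_i-y_i)^2]\le C$.

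If $\theta_k=\theta$, the left side equals $\theta[r_i(p_i^*)-r_i(t_i)]$. In general it differs from this by at most $|t_i-p_i^*|\,|d_i|\,|\theta_k-\theta|$. For the point of $\Theta$ nearest to $\theta$, we obtain
$$\mathrm E\sum_{i\ \mathrm{active}}[r_i(p_i^*)-r_i(t_i)]\le C\big(\sqrt N+m\log N\big).\tag{15}$$

In case (b), $q_i=t_i$. Combine (15) with Proposition 2, and bound the inactive periods as in the proof of Theorem 1.

In case (c), $\mathrm E_i[r_i(p)]$ equals $-|b|(p+\mathrm E_i[u_i]/(2b))^2$ plus a term that does not depend on $p$. Its maximizer lies in $P_i$. Hence $\mathrm E_i[r_i(q_i)]\ge\mathrm E_i[r_i(t_i)]$, and each inactive period costs at most $\bar bw_0^2=\bar b/\sqrt N$. Combine (15) with Proposition 2, in which now $\Lambda=1$. □

### A.5 Lemmas

**Lemma 4** (Variance of the shock). *Let $q$ be a random point of a compact set $P$, with mean $g$ and variance $V$. Let $v=(g-p^-)(p^+-g)$.*

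*(a) If $p^-=\min P<p^+=\max P$, then $V\le v$ and $\mathrm E|q-g|\le2v/(p^+-p^-)$.*

*(b) If $p^-$ and $p^+$ are the nearest points of $P$ weakly below and above $g$, then $v\le V$ and $v\le(p^+-p^-)^2/4$.*

*Proof.* We have $\mathrm E[(q-p^-)(q-p^+)]=V-v$. The product is nonpositive in case (a) and nonnegative in case (b). In case (a), the convex function $|q-g|$ lies below its chord over $[p^-,p^+]$, and the chord has mean $2v/(p^+-p^-)$. The last claim is the AM–GM inequality. □

**Lemma 5** (Uniform bound on $\hat b_i$). *For all $s\ge1$ and $t>0$,*
$$\mathbb P\big[\exists\,i:\ I_i\ge s,\ |\hat b_i-b|\ge t\big]\le2\exp\Big(-\frac{t^2(s-1)}{32\,\bar d^{\,2}}\Big).$$
*Consequently, $\mathrm E[Z_j^4]\le C4^{-j}$ for all $j\ge0$.*

*Proof.* We may assume that $t\le\bar b$, since otherwise the event is empty. Let $H=2\bar d$ and $\zeta_j=u_j+bg_j$. In an active period,
$$d_j-b'\xi_j=\zeta_j+(b-b')\xi_j,$$
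and $\zeta_j$ and $\xi_j$ are independent given $\mathcal F_j$. Put $Y_j=\xi_j\psi(\zeta_j+t\xi_j)$ in active periods, and $Y_j=0$ in the others.

Suppose that $\hat b_i\le b-t$. Then $\hat b_i$ is not the right endpoint of $B$, so the convex objective has nonnegative derivative at $\hat b_i$. Its derivative at $b-t$ is then also nonnegative, which means that $\sum_{j<i}Y_j\le0$.

The quantity $\xi_j[\psi(\zeta_j+t\xi_j)-\psi(\zeta_j)]$ is always nonnegative. It equals $t\xi_j^2$ when $|u_j|\le2U$, because both arguments then lie in $[-H,H]$. By (2), this event has conditional probability at least $3/4$. Since $\mathrm E_j[\xi_j\psi(\zeta_j)]=0$, we get $\mathrm E_j[Y_j]\ge\frac34tv_j$.

Let $\kappa=t/(4H^2)$. We have $|Y_j|\le H|\xi_j|$ and $\kappa H\le1$, so
$$\mathrm E_j\exp(-\kappa Y_j)\le1-\tfrac34\kappa tv_j+\kappa^2H^2v_j\le\exp\Big(-\frac{t^2v_j}{8H^2}\Big).$$
Hence $\exp\big(-\kappa\sum_{j<i}Y_j+t^2(I_i-1)/(8H^2)\big)$ is a nonnegative supermartingale that starts at $1$.

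By Ville's inequality, such a process ever reaches a level $y$ with probability at most $1/y$. The probability that $\hat b_i\le b-t$ for some $i$ with $I_i\ge s$ is therefore at most $\exp(-t^2(s-1)/(8H^2))$. Replacing $\xi_j$ by $-\xi_j$ in the definition of $Y_j$ gives the other tail.

Finally, $|\hat\theta_i-\theta|\le|\hat b_i-b|/\underline b^2$. For $j\ge1$, integrating the tail bound with $s=2^j$ gives $\mathrm E[Z_j^4]\le C4^{-j}$. For $j=0$, use $Z_0\le1/\underline b$. □
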